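\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\sat}{\operatorname{\mathbf{sat}}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jx}{\langle\xi\rangle}

\title[Blow-up with a saturated boundary control]{Finite-time blow-up of the Kuramoto--Sivashinsky equation with Neumann conditions and a saturated boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
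We consider the Kuramoto--Sivashinsky equation on an interval with the Neumann conditions $\partial_xy=\partial_x^3y=0$, except that the slope at one endpoint is a scalar input. We show that saturating this input does not guarantee global existence. For every length, anti-diffusion parameter, saturation level and $\alpha\in(0,1)$, there is a nonempty open set of large initial data, each of which is driven to blow-up in finite time by some input whose $C^\alpha$ norm is below the saturation level. This remains true under any bounded Lipschitz internal feedback, and the $L^2$ norm can be made to grow like $(T-t)^{-k}$ for any $k>(3+\alpha)/(1-\alpha)$. The solution is a viscous shock that bounces between the endpoints and gains amplitude at each reflection. The proof combines Engelberg's linear stability theorem for the shock with a weighted Lyapunov functional. The cases of zero input and of Lipschitz inputs remain open.
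\end{abstract}

\maketitle

\section{Introduction}
This work concerns the lifespan of large solutions of the Kuramoto--Sivashinsky (KS) equation when all its inputs are saturated. The equation was derived in \cite{KT} for reaction--diffusion systems and in \cite{Si} for flame fronts. In one dimension it is globally well posed on the line, on the circle, and on an interval with clamped or hinged ends \cite{NST,Ta,GMP}.
\medskip

We now describe the model. Given a length $L>0$ and an anti-diffusion parameter $\lambda>0$, we study
\begin{equation}\label{eq:KS}
\begin{cases}
\partial_ty+\lambda\partial_x^2y+\partial_x^4y+y\partial_xy=\mathcal F(y),& t>0,\ x\in(0,L),\\
\partial_xy(t,0)=u(t),\quad \partial_xy(t,L)=\partial_x^3y(t,0)=\partial_x^3y(t,L)=0,&t>0,\\
y(0,x)=y_0(x),&x\in(0,L),
\end{cases}
\end{equation}
where $u$ is a boundary input and $\mathcal F$ is a bounded internal feedback, possibly zero. For $u=0$, these are the usual boundary conditions of the Cahn--Hilliard equation. Guzm\'an, Labra and Parada \cite{GLP} treat the two equations together, and so pair these conditions with the KS nonlinearity. This pairing differs from the clamped and hinged ones in that convection carries energy through the boundary: for $u=0$ and $\mathcal F=0$,
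\begin{equation}\label{eq:energy}
\frac12\frac{d}{dt}\int_0^Ly^2dx+\int_0^L\big(|\partial_x^2y|^2-\lambda|\partial_xy|^2\big)dx=\frac{y(t,0)^3-y(t,L)^3}{3}.
\end{equation}
The $L^2$ estimate of \cite[Section 3.2]{GLP} therefore has a superlinear term. Under a stabilizability assumption, that paper obtains global existence and exponential decay for small data. It uses a feedback built from finitely many modes and the saturation map
\[\sat(s)=\max\{-\ell,\min\{s,\ell\}\},\qquad \ell>0.\]
It also treats boundary control, with the saturation placed on $\dot u$ instead of $u$ for reasons of regularity. This leads to the following question: \emph{if $u$ and $\mathcal F$ are both saturated, does every solution of \eqref{eq:KS} at least exist for all time?}
\medskip

Nearby results suggest a positive answer. With clamped ends, no bounded slope input produces blow-up in $L^2$ (see \Cref{rem:clamped}). For the Schl\"ogl equation, enough actuators with a high enough saturation level even give global stabilization \cite{AKR}, and unsaturated feedback stabilizes the KS equation semiglobally \cite{RS}. The examples of blow-up for KS that we know use boundary conditions under which a moment of the solution satisfies a Riccati inequality. Pokhozhaev \cite{Po} treats the integrated equation with the conditions $h=\partial_\nu(h+\Delta h)=0$, and Galaktionov, Mitidieri and Pohozaev \cite[Section 3]{GMP} prescribe a nonlinear combination of four traces at one endpoint. See \cite{LT} for a discussion. To our knowledge, no blow-up result is available for \eqref{eq:KS}.
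\medskip

The main contribution of this work is a negative answer, for all $L$, $\lambda$, $\ell$ and every bounded Lipschitz $\mathcal F$. For each $\alpha\in(0,1)$, \Cref{th:main} gives an open set of large data that are driven to blow-up by inputs with $\|u\|_{C^\alpha}\le\ell$, together with the exact blow-up rate. The input depends on the datum, is smooth before the blow-up time, and tends to zero at that time. If $u$ is read as a disturbance, it follows that no choice of actuators, gain or level in the internal feedback of \cite{GLP} makes \eqref{eq:KS} input-to-state stable. We do not settle the case $u\equiv0$, nor the case where $\dot u$ is saturated.

Formally, the mechanism is the following. A thin shock joins a state $a>0$ on its left to a state $-b<0$ on its right, and travels with speed $V=(a-b)/2$. The boundary conditions leave $a$ and $b$ free. Near an endpoint, the oscillating tail of the shock changes the state behind it, and this acts on the shock as a potential with barriers of arbitrarily small height. A slow shock is thus reflected almost elastically. During a reflection at $x=0$, the state $b$ does not change while $V$ changes sign, so $A=(a+b)/2$ increases by $2|V|$. The same happens at $x=L$. On average $\dot A=2V^2/L$, which blows up if $|V|$ is a power of $A$ larger than $1/2$. The energy comes from the flux in \eqref{eq:energy}, and the input only keeps $V$ in the right range.

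Several of our tools are classical. Layer motion driven by exponentially small tails was studied in \cite{CP} and, for Burgers shocks in an interval, in \cite{KK,RW,MS}. There the position obeys a first-order equation, whereas here it obeys Newton's law. Interactions through oscillating tails in KS-type equations appear in \cite{KaT}, and exponential weights for travelling waves go back to \cite{Sa}. We take the existence and linear stability of the shock from \cite{KH,Mc,En}. A forced blow-up made of rescaled stages with summable durations is constructed for Kirchhoff equations in \cite{GG}.

\Cref{sec:pre} collects the properties of the shock profile. In \Cref{sec:main} we state the theorem and reduce the dynamics to a finite-dimensional system. \Cref{sec:refl} analyzes one reflection and iterates it. Open questions are given in \Cref{sec:concl}, and the Lyapunov estimate is proved in Appendix~\ref{sec:app}.

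\section{Preliminaries}\label{sec:pre}
We work under the following assumption, which covers $\mathcal F=0$ and all the saturated internal feedbacks of \cite{GLP}.
\begin{assumption}\label{as:F}
The map $\mathcal F:L^2(0,L)\to L^2(0,L)$ is Lipschitz and $\sup_y\|\mathcal F(y)\|_{L^2(0,L)}<\infty$.
\end{assumption}
Let $\mathcal H=\{y\in H^2(0,L):y'(0)=y'(L)=0\}$. Suppose that $y_0\in\mathcal H$ and that $u$ is smooth with $u(0)=0$. After lifting $u$, the fixed-point argument of \cite[Section 3.1]{GLP} gives a unique maximal solution of \eqref{eq:KS}, which belongs to $C_tH^2\cap L^2_tH^4\cap H^1_tL^2$ on compact time intervals. Since $\|y\partial_xy\|_{L^2}\le\|y\|_{L^\infty}\|y\|_{H^2}$, it continues as long as it stays bounded.

Primes denote spatial derivatives, $\|\cdot\|$ is the $L^2$ norm, and $\jx=(1+\xi^2)^{1/2}$. The positive constants $C$ and $c_0$ may change from line to line. For $j\in\mathbb Z$ and $\kappa>0$, the space $H^j_\kappa$ has the norm $\|\cosh(\kappa\xi)f\|_{H^j(\R)}$, and $L^2_\kappa=H^0_\kappa$.

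We use the following known result. Existence is due to Kopell and Howard \cite{KH}, uniqueness to McCord \cite{Mc}, and stability to Engelberg \cite{En}.
\begin{theorem}\label{th:profile}
The problem $\phi'''+\frac12(\phi^2-1)=0$, $\phi(\mp\infty)=\pm1$, has an odd solution $\phi$, and all its solutions are translates of $\phi$. The semigroup generated by
\[\mathcal A_0Z=-Z''''-\phi Z'\]
decays exponentially in $L^2_\kappa$ for some $\kappa>0$.
\end{theorem}
The linearization of the profile equation at $-1$ has the roots $1$, $-r$, $-\bar r$, where $r=e^{i\pi/3}$. By the stable manifold theorem there is $\beta\in\mathbb C\setminus\{0\}$ such that
\begin{equation}\label{eq:tail}
\phi(\xi)+1=\Rea(\beta e^{-r\xi})+O(e^{-\xi}),\qquad\xi\to+\infty,
\end{equation}
and this expansion can be differentiated. Note that $\Rea r=1/2$.

\begin{lemma}\label{lem:kappa}
For every $\kappa\in(0,1/2)$, $\mathcal A_0$ generates an exponentially stable analytic semigroup on $L^2_\kappa$.
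\end{lemma}
\begin{proof}
After conjugation by the weight, $\mathcal A_0$ is a lower-order perturbation of $-\partial^4$, so the semigroup is analytic. The essential spectrum is bounded on the right by the curve $\{z-z^4:\Rea z=-\kappa\}$, whose largest real part is $8\kappa^4-\kappa$. This is negative exactly when $\kappa<1/2$, so the exponent in \Cref{th:profile} lies in $(0,1/2)$. For $\Rea s\ge0$ and $\kappa\in(0,1/2)$, the operator $\mathcal A_0-s$ is Fredholm of index zero. Its kernel does not depend on $\kappa$, because $z-z^4=s$ has no root with $-1/2<\Rea z<0$. Hence it is invertible for all such $\kappa$.
\end{proof}

\begin{lemma}\label{lem:family}
Let $\theta'\in(0,1/2)$. For $(\rho,\mu)$ near $(1,0)$ there are odd solutions $\Phi=\Phi_{\rho,\mu}$ of
\[\Phi'''+\mu\Phi'+\tfrac12(\Phi^2-\rho^2)=0\]
with $\Phi_{1,0}=\phi$ and $\Phi_{\rho,\mu}(\xi)=\rho\,\Phi_{1,\mu\rho^{-2/3}}(\rho^{1/3}\xi)$. For $0\le j\le4$, the function $\partial_\xi^j(\Phi-\rho\phi)$ and its first and second derivatives in $(\rho,\mu)$ are bounded by $Ce^{-\theta'|\xi|}$.
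\end{lemma}
\begin{proof}
Take $\kappa\in(\theta',1/2)$ and look for $\Phi_{1,\mu}=\phi+Z'$ with $Z\in H^9_\kappa$ even. The equation becomes $\mathcal A_0Z=\mu(\phi'+Z'')+\frac12(Z')^2$, posed in the even part of $H^5_\kappa$. By \Cref{lem:kappa} and the implicit function theorem, it has a solution that is smooth in $\mu$ and vanishes at $\mu=0$. We define $\Phi_{\rho,\mu}$ by the scaling formula. The gap between $\theta'$ and $\kappa$ absorbs the dilation and the powers of $\xi$.
\end{proof}

Set $\Theta=\partial_\rho\Phi_{\rho,0}|_{\rho=1}=\phi+\xi\phi'/3$, so that $\Theta'''+\phi\Theta=1$. The derivative of a perturbation of $\phi$ is governed by the operator
\[\mathcal Mp=-p''''-\Big(\phi\int_0^\xi p\Big)''.\]
Let $\mathcal K=\operatorname{span}\{\Theta',\phi''\}$, and fix an even, nonnegative, nonzero $\zeta\in C_c^\infty(-1,1)$. The functions $\Theta'$ and $\phi''$ are analytic and have opposite parities, so $\int\zeta g^2$ is positive definite on $\mathcal K$.

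\begin{lemma}\label{lem:Q}
Let $\kappa\in(0,1/2)$. There is a bounded bilinear form $Q$ on $L^2_\kappa\times H^{-2}_\kappa$, symmetric and nonnegative on $L^2_\kappa$, such that $Q(p,g)=0$ for $g\in\mathcal K$, and
\[2Q(p,\mathcal Mp)\le-\|p\|_{L^2_\kappa}^2\]
for all $p\in H^2_\kappa$ with $\int\zeta\Theta'p=\int\zeta\phi''p=0$.
\end{lemma}
\begin{proof}
The operator $\partial^2$ maps $H^{j+2}_\kappa$ isomorphically onto the elements of $H^j_\kappa$ whose moments of order $0$ and $1$ vanish. These moments are $(-2,0)$ for $\Theta'$ and $(0,2)$ for $\phi''$. Thus each $p\in H^j_\kappa$ is uniquely written as $p=g+Z''$ with $g\in\mathcal K$, and $\mathcal Jp:=Z$ defines a bounded map into $H^{j+2}_\kappa$. We have
\[\mathcal M\Theta'=0,\qquad\mathcal M\phi''=\phi'(0)\phi'',\qquad\mathcal M(Z'')=(\mathcal A_0Z)''+Z'(0)\phi'',\]
and so $\mathcal J\mathcal M=\mathcal A_0\mathcal J$. Define
\[Q_0(p,\tilde p)=\int_0^\infty\langle e^{t\mathcal A_0}\mathcal Jp,e^{t\mathcal A_0}\mathcal J\tilde p\rangle_{H^2_\kappa}\,dt.\]
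By \Cref{lem:kappa}, the norm of $e^{t\mathcal A_0}$ is at most $Ce^{-c_0t}$ on $H^2_\kappa$, and at most $Ct^{-1/2}e^{-c_0t}$ from $L^2_\kappa$ to $H^2_\kappa$. Hence $Q_0$ is bounded as stated. Moreover, $2Q_0(p,\mathcal Mp)=-\|\mathcal Jp\|^2_{H^2_\kappa}$ for $p\in H^4_\kappa$, and by density for $p\in H^2_\kappa$. Under the orthogonality conditions, $\int\zeta g^2=-\int\zeta gZ''$, which gives $\|p\|_{L^2_\kappa}\le C\|\mathcal Jp\|_{H^2_\kappa}$. We take for $Q$ a large multiple of $Q_0$.
\end{proof}

We end this section with the potential that an endpoint exerts on the shock,
\begin{equation}\label{eq:W}
W(X)=\tfrac12\big(\phi''(X)-\phi(X)-1\big).
\end{equation}
The next lemma selects a speed close to $v$ whose energy avoids the tops of the barriers of $W$.

\begin{lemma}\label{lem:W}
There are constants $K\ge1$, $C$, $c_0$ with the following property. For all small $v,\delta>0$ one can choose $v_*\in\{v,(1+2\delta)v\}$ and $X_-<X_+$ with $|X_\pm-4\log(1/v)|\le C$, such that $q=(v_*^2-2W)/v^2$ satisfies:
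\begin{enumerate}
\item $q\le K^2$ on $[X_-,\infty)$ and $q\ge1/2$ on $[X_++K,\infty)$;
\item $q(X_\pm)=\pm\delta$, $q'\ge c_0\sqrt\delta$ on $[X_-,X_+]$, and $q>\delta$ on $(X_+,\infty)$;
\item $\int_{X_+}^{X_++K}q^{-1/2}dX\le C\log(1/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:tail}, $W=\frac12\Rea(\beta(r^2-1)e^{-rX})+O(e^{-X})$. Hence, for large $X$, we have $|W^{(j)}|\le Ce^{-X/2}$ for $j\le3$ and $|W'|+|W''|\ge c_0e^{-X/2}$, and every interval of length $8$ contains a point where $W\ge c_0e^{-X/2}$. In this region the local minima are negative, and the ratio of consecutive local maxima tends to $e^{-2\pi/\sqrt3}<1/4$. So at most one critical value of $2W/v^2$ lies in $[1/2,2]$. The two possible values of $v_*^2/v^2$ differ by at least $4\delta$. For one of them, therefore, $|q|\ge2\delta$ at every critical point in this region.

Let $X_*$ be the largest zero of $q$. The bounds on $W$ give $|X_*-4\log(1/v)|\le C$, as well as a constant $K$ such that $q\le K^2$ on $[X_*-1,\infty)$ and $q\ge1/2$ on $[X_*+K,\infty)$. On $[X_*-2,X_*+K+2]$, the function $q$ is bounded in $C^3$ and $|q'|+|q''|\ge c_0$, uniformly in $v$.

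Suppose that $X\ge X_*-1$, $|q(X)|\le\delta$ and $|q'(X)|$ is small. Then there is a critical point within distance $C|q'(X)|$, at which $q$ differs from $q(X)$ by at most $Cq'(X)^2$. Thus $|q'(X)|\ge c_0\sqrt\delta$. Let $[X_-,X_+]$ be the component of $\{|q|\le\delta\}$ containing $X_*$. It has length $O(\sqrt\delta)$, and $q$ increases on it. If $q\le\delta$ somewhere in $(X_+,\infty)$, then $q$ has a local minimum with value in $(0,\delta]$, which is excluded. This proves (1) and (2).

Finally, $[X_+,X_++K]$ splits into a bounded number of intervals, on each of which $|q'|\ge c_0$ or $|q''|\ge c_0$. So its subset $\{q\le s\}$ has measure at most $C\sqrt s$. Summing over dyadic $s\ge\delta$ gives (3).
\end{proof}

\section{Blow-up with saturated boundary control}\label{sec:main}
Our main result is the following.
\begin{theorem}\label{th:main}
Let $L,\lambda,\ell>0$ and let $\mathcal F$ satisfy Assumption~\ref{as:F}. Let $k>3$ and $0<\alpha<\frac{k-3}{k+1}$. There is a nonempty open set $\mathcal O\subset\mathcal H$ such that, for each $y_0\in\mathcal O$, there exist $T\in(0,\infty)$ and $u\in C^\infty([0,T))\cap C^\alpha([0,T])$ with
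\[u(0)=u(T)=0,\qquad\|u\|_{C^\alpha([0,T])}\le\ell,\]
for which the solution of \eqref{eq:KS} exists on $[0,T)$ and satisfies
\begin{equation}\label{eq:rate}
\lim_{t\to T^-}(T-t)^k\,\|y(t,\cdot)\|_{L^2(0,L)}=\sqrt L\,\Big(\frac{kL}2\Big)^k.
\end{equation}
\end{theorem}
In particular $u=\sat(u)$. Every $\alpha\in(0,1)$ is allowed if $k$ is large enough.

\begin{remark}\label{rem:clamped}
The theorem fails for the clamped conditions $y(t,0)=y(t,L)=\partial_xy(t,L)=0$, $\partial_xy(t,0)=u(t)$. Let $\mathcal B=\partial_x^4$ with clamped ends and $z_0=x(1-x/L)^2\in H^1_0=D(\mathcal B^{1/4})$. The function $z(t)=\int_0^t\mathcal Be^{-(t-s)\mathcal B}z_0\,u(s)ds$ solves $\partial_tz+\partial_x^4z=0$ with these boundary values, and $\|z\|_{L^\infty}\le C\|\mathcal B^{3/16}z\|\le C\sup|u|$. For $w=y-z$ we get
\[\frac12\frac d{dt}\|w\|^2+\|w''\|^2=\int_0^L\Big(\big(zw+\tfrac12z^2\big)w'-\lambda(w+z)w''+\mathcal F(y)w\Big)dx\le\|w''\|^2+C(1+\|w\|^2).\]
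So a bounded input keeps $\|y\|$ bounded on bounded time intervals.
\end{remark}

The proof of \Cref{th:main} has three preparatory parts. We decompose the solution around a shock in \Cref{sec:dec}, bound the remainder in \Cref{sec:apriori}, and derive the law of motion in \Cref{sec:red}. The input is constructed in \Cref{sec:refl}.

\subsection{Rescaling and decomposition}\label{sec:dec}
Put $\sigma=\frac12-\frac1{2k}\in(\frac13,\frac12)$. Since $\frac{k-3}{k+1}=\frac{3\sigma-1}{1-\sigma}$, we can fix $\eps>0$ such that
\begin{equation}\label{eq:eps}
3\sigma(1-2\eps)>1+\alpha(1-\sigma).
\end{equation}
Let $\theta=\frac12-\frac\eps4$, and use \Cref{lem:family} with some $\theta'\in(\theta,\frac12)$. To a large amplitude $A$ we associate
\[\Lambda=A^{1/3}L,\qquad\mu=\lambda A^{-2/3},\qquad v=A^{-\sigma},\qquad\delta=v^{1-2\eps},\qquad\tau=\frac{\Lambda}{8v},\]
and the numbers $v_*$, $X_\pm$ of \Cref{lem:W}. From now on, constants do not depend on $A$ or on the solution, and $o(\cdot)$ refers to $A\to\infty$ with the same uniformity. We write $a\ll b$ when $a/b$ is bounded by a negative power of $A$. Then
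\begin{equation}\label{eq:scales}
\mu\ll v\ll\delta\ll\Lambda^{-1},\qquad\Lambda^{-3}\ll v^2.
\end{equation}
Starting from a time $t_0$, write $y(t_0+t,x)=A\,Y(A^{4/3}t,A^{1/3}x)$. Keeping the names $(t,x)$ for the new variables, we obtain
\begin{equation}\label{eq:Y}
\begin{cases}
\partial_tY+\mu Y''+Y''''+YY'=f,\qquad x\in(0,\Lambda),\\
Y'(t,0)=U(t),\quad Y'(t,\Lambda)=Y'''(t,0)=Y'''(t,\Lambda)=0.
\end{cases}
\end{equation}
Here $U=A^{-4/3}u$, and $\|f(t)\|\le C\Lambda^{-13/2}$ by Assumption~\ref{as:F}. We only use inputs such that
\begin{equation}\label{eq:U}
U\in C_c^\infty(0,\tau),\qquad|U|+|\dot U|\le v^2\Lambda^{-2}.
\end{equation}

Given parameters $(c,\rho,X)$, let $\xi=x-X$ and $\Phi=\Phi_{\rho,\mu}$. Fix $\beta_1,\beta_3\in C_c^\infty([0,1))$ equal to $x$ and $x^3/6$ near $0$, and define the boundary correction
\[B=\big(U-\Phi'(X)\big)\beta_1(x)-\Phi'''(X)\beta_3(x)+\Phi'(\Lambda-X)\beta_1(\Lambda-x)+\Phi'''(\Lambda-X)\beta_3(\Lambda-x).\]
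We decompose
\begin{equation}\label{eq:dec}
Y=c+\Phi(\xi)+B+w,\qquad\int w\,\zeta_j(\xi)\,dx=0\quad(j=0,1,2),
\end{equation}
where $\zeta_0=\zeta$, $\zeta_1=(\zeta\Theta')'$ and $\zeta_2=(\zeta\phi'')'$. Then $p=w'$ satisfies $p=p''=0$ at both endpoints. Set
\[d=\min\{X,\Lambda-X\},\qquad N=\|\jx p\|,\qquad E=\int_0^\Lambda\jx^3p^2dx.\]
Since $w$ vanishes somewhere in $|\xi|<1$, we have $\|w\|_{L^\infty}\le CN$. Also $N^2\le E\le C\Lambda N^2$. We work in the regime
\begin{equation}\label{eq:regime}
|c|+|\rho-1|\le4Kv,\qquad E\le v^2,\qquad d\ge X_-.
\end{equation}
In this regime $B=0$ on the support of the $\zeta_j$. The matrix that pairs $(1,\Theta,\phi')$ with $(\zeta_0,\zeta_1,\zeta_2)$ is triangular and invertible. By the implicit function theorem, $(c,\rho,X)$ are locally $C^1$ functions of $Y\in L^2$. Since \eqref{eq:regime} also bounds $Y$, both the solution and its decomposition continue past any time up to which \eqref{eq:regime} holds.

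\subsection{A priori estimates}\label{sec:apriori}
Here and in \Cref{sec:red} we assume \eqref{eq:U} and $E(0)\le v^4$, and we consider a time interval starting at $0$ on which \eqref{eq:regime} holds. The source terms will be measured by
\[G(t)=e^{-\theta d(t)}+\Lambda^{-9/2}+v^2e^{-v(t-\tau)_+}.\]
Since $d\ge X_-$, we have $G\le Cv^{2-\eps}$. With $D_t=\partial_t+\dot X\partial_x$, equations \eqref{eq:Y} and \eqref{eq:dec} give
\begin{equation}\label{eq:w}
D_tw+w''''+(\phi w)'=-\dot c-\dot\rho\,\partial_\rho\Phi+(\dot X-c)\Phi'-\mu w''-(hw)'+F,
\end{equation}
where the profiles are evaluated at $\xi$ and
\[h=c-\dot X+\Phi-\phi+B+\tfrac12w,\qquad F=f-\partial_tB-B''''-\mu B''-\big((c+\Phi+\tfrac12B)B\big)'.\]
We test \eqref{eq:w} against $\zeta_j(\xi)$ and move the derivatives onto $\zeta_j$. The term $D_tw$ drops out. We obtain a linear system for $(\dot c,\dot\rho,c-\dot X)$ whose matrix is within $O(v)$ of the one above. Hence
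\begin{equation}\label{eq:mod}
|\dot c|+|\dot\rho|+|\dot X-c|\le C\big(\|p\|_{L^2(|\xi|<1)}+\|f\|\big)\le Cv.
\end{equation}
It follows that $|\dot G|\le CvG$. Also, the coefficients of $B$ at $x=0$ and their time derivatives are at most $C(e^{-\theta'X}+|U|+|\dot U|)$, and similarly at $x=\Lambda$. Since $\theta'>\theta$,
\begin{equation}\label{eq:source}
\|\jx^2F\|+\|\jx^2B\|_{H^4}\le CG.
\end{equation}
The next lemma is proved in Appendix~\ref{sec:app}.
\begin{lemma}\label{lem:V}
For large $A$ there is a functional $\mathcal V$ with $c_0E\le\mathcal V\le CE$ and
\begin{equation}\label{eq:V}
\dot{\mathcal V}+c_0\big(N^2+\Lambda^{-1}\mathcal V\big)\le CG^2.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:apriori}
Let $n=N+G$. For large $A$ and $t_1\le t_2$,
\begin{gather}
E\le C\Lambda G^2\ll v^2,\qquad n\ll v\sqrt\delta,\label{eq:point}\\
\int_{t_1}^{t_2}n\,dt\le C\Lambda G(t_1)+C\int_{t_1}^{t_2}G\,dt.\label{eq:int}
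\end{gather}
\end{proposition}
\begin{proof}
Because $|\dot G|/G\le Cv\ll\Lambda^{-1}$, inequality \eqref{eq:V} yields
\[\frac d{dt}\frac{\mathcal V}{G^2}+\frac{c_0}{\Lambda}\frac{\mathcal V}{G^2}\le C,\qquad\frac d{dt}\frac{\mathcal V}G+c_0\frac{N^2}G\le CG.\]
The first inequality and $E(0)\le G(0)^2$ give $\mathcal V\le C\Lambda G^2$. Then $n\le C\Lambda^{1/2}v^{2-\eps}=C(\Lambda v)^{1/2}v\sqrt\delta$, and \eqref{eq:point} follows. For \eqref{eq:int}, integrate the second inequality and use $N\le N^2/G+G$.
\end{proof}

\subsection{The finite-dimensional dynamics}\label{sec:red}
Let $\psi$ solve $\psi''+\psi'+\psi=0$ with $\psi(0)=1$ and $\psi'(0)=0$. Then $\psi'''=\psi$, $\int_0^\infty\psi=1$, and $\psi$ and its derivatives are $O(e^{-x/2})$. Integration by parts gives
\begin{equation}\label{eq:psi}
\int_0^\infty\psi\,(g'''+g)\,dx=g(0)-g''(0),\qquad g\in H^3(0,\infty).
\end{equation}
Let $\tilde\psi$ be $\psi$ smoothly cut off to zero inside $(\Lambda-1,\Lambda)$. We measure the states on the two sides of the shock, and its speed, by
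\[I=\int_0^\Lambda\tilde\psi(x)Y(t,x)\,dx,\qquad J=-\int_0^\Lambda\tilde\psi(x)Y(t,\Lambda-x)\,dx,\qquad P=\frac{I-J}2.\]

\begin{proposition}\label{prop:red}
For large $A$,
\begin{gather}
|I-\rho-c|+|J-\rho+c|+|\dot X-P|\le Cn,\label{eq:red1}\\
|\dot I+U+2W'(X)|+|\dot J+2W'(\Lambda-X)|\le C\Big(\frac{vn}d+\Lambda^{-13/2}\Big).\label{eq:red2}
\end{gather}
\end{proposition}
\begin{proof}
We treat $I$. The estimates for $J$ follow in the same way from $-Y(t,\Lambda-x)$. The cutoff produces errors $O(e^{-\Lambda/2})$, which we omit. We use the bounds
\[|\Phi(\xi)-\rho|+|\Phi'(\xi)|+|\phi(\xi)-1|\le Ce^{\theta'\xi}\quad(\xi\in\R),\qquad\|e^{-x/2}\jx^{-1}\|\le C/X.\]
Together with \eqref{eq:source}, they give $|I-\rho-c|\le Cn$ and
\begin{equation}\label{eq:wall}
\int_0^\Lambda e^{-x/2}|Y'|\,dx\le Ce^{-\theta'X}+\frac{C(N+G)}X\le\frac{Cn}d.
\end{equation}
Thus $|P-c|\le Cn$, and \eqref{eq:mod} completes the proof of \eqref{eq:red1}.

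Let $z=Y-\phi(\xi)$, so that $\|z\|_{L^\infty}+\|z'\|\le Cv$. Since $(\phi-1)\phi'=-\phi''''-\phi'$, equation \eqref{eq:Y} reads
\[\partial_tY=-(Y''''+Y')+(\phi''''+\phi')(\xi)-zY'-(\phi(\xi)-1)z'-\mu Y''+f.\]
We integrate against $\tilde\psi$. By \eqref{eq:psi}, the first term gives $-U$ and the second gives $\phi'(-X)-\phi'''(-X)=-2W'(X)$. The third is $O(vn/d)$ by \eqref{eq:wall}, and the fourth is $O(ve^{-\theta'X})=O(vn/d)$. The fifth equals $\mu U+\mu\int\tilde\psi'Y'=O(vn/d)$. The last is $O(\Lambda^{-13/2})$.
\end{proof}

\section{Reflection and growth of the shock}\label{sec:refl}
We now follow the shock from the middle of the interval to an endpoint and back.
\begin{definition}
A function in $\mathcal H$ is $A$-admissible if its rescaling has a decomposition \eqref{eq:dec}, with $U=0$, such that
\[E<v^4,\qquad|X-\Lambda/2|<1,\qquad|\rho-1|<v\delta,\qquad\big||c|-v\big|<3v\delta.\]
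\end{definition}
For large $A$, these functions form an open subset of $\mathcal H$. It is nonempty, as the choice $w=0$, $(c,\rho,X)=(v,1,\Lambda/2)$ shows.

\begin{proposition}\label{prop:cycle}
Let $A$ be large and let $y(t_0,\cdot)$ be $A$-admissible. There are $\hat t>t_0$, $\hat A>A$ and $u\in C_c^\infty(t_0,\hat t)$ such that the solution exists on $[t_0,\hat t]$, the function $y(\hat t,\cdot)$ is $\hat A$-admissible, and
\[\hat A=A\big(1+(2+o(1))A^{-\sigma}\big),\qquad\hat t-t_0=(L+o(1))A^{\sigma-1},\qquad\|u\|_{C^\alpha}=o(1).\]
Moreover, $\|y(t,\cdot)\|_{L^2(0,L)}=(\sqrt L+o(1))A$ on $[t_0,\hat t]$.
\end{proposition}

\begin{proof}
\emph{Step 1: adjusting the speed.} Let $P_*=\pm v_*$ have the sign of $c(0)$. Since $n(0)\le Cv^2$, estimate \eqref{eq:red1} gives $|P(0)-P_*|\le6v\delta$. Fix a nonnegative $\eta\in C_c^\infty(0,1)$ with integral $1$, and set
\[U(t)=\frac{2(P(0)-P_*)}\tau\,\eta\Big(\frac t\tau\Big).\]
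Then $|U|+|\dot U|\le Cv^2\delta/\Lambda$, so \eqref{eq:U} holds by \eqref{eq:scales}. In the original variables, $u$ is a bump of height $O(Av^2\delta)$ and of width $LA^{\sigma-1}/8$. By \eqref{eq:eps},
\[\|u\|_{C^\alpha}\le CA^{1-2\sigma-\sigma(1-2\eps)+\alpha(1-\sigma)}=o(1).\]

Consider $t\le2\tau$, for as long as \eqref{eq:regime} holds and $d\ge\Lambda/8$. Then $G\le2v^2$, and \eqref{eq:int} gives $\int_0^tn\le C\Lambda v$. The terms $W'$ are exponentially small, and $\tau\Lambda^{-13/2}\ll v^2$. Integrating \eqref{eq:red2}, we find
\[I(t)=I(0)-\int_0^tU\,ds+O(v^2),\qquad J(t)=J(0)+O(v^2).\]
By \eqref{eq:red1} and \eqref{eq:point}, it follows that $\rho=1+o(v)$, and that $c$ and $\dot X$ equal $P_*+o(v)$. Since $2\tau v=\Lambda/4$ and $E\ll v^2$, all the assumed inequalities are strict. They therefore hold up to time $2\tau$, and
\[P(2\tau)=P_*+O(v^2),\qquad d(2\tau)=(\tfrac14+o(1))\Lambda.\]

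\emph{Step 2: the reflection.} From now on $U=0$, so \eqref{eq:red1} and \eqref{eq:red2} are invariant under $(X,c,I,J)\mapsto(\Lambda-X,-c,J,I)$. We may thus assume $P_*=-v_*$, and then $J(2\tau)=1+v+o(v)$. Let $[2\tau,t_*)$ be the maximal interval on which \eqref{eq:regime} holds and
\begin{equation}\label{eq:boot}
X<\Lambda/2,\qquad\int_{2\tau}^tn\,ds\le v^{1-3\eps/2}.
\end{equation}
On this interval, $G\le e^{-\theta X}+2\Lambda^{-9/2}$ and $|W'(\Lambda-X)|+\Lambda^{-13/2}\le vG$. Hence
\begin{equation}\label{eq:newton}
|\dot X-P|\le Cn,\qquad|\dot P+W'(X)|+|\dot J|\le Cvn.
\end{equation}
By \eqref{eq:regime} we have $|P|\le Cv$ and $|W'(X)|\le Cv^2$. So the time derivative of $P^2+2W(X)$ is $O(v^2n)$. Since $v^{1-3\eps/2}\ll\delta$, we obtain, with $q$ as in \Cref{lem:W},
\begin{equation}\label{eq:cons}
P^2=v^2\big(q(X)+o(\delta)\big),\qquad J=1+v+o(v).
\end{equation}
In particular, $X$ stays away from $X_-$, where $q=-\delta$. Also $|P|\le(K+o(1))v$, while $c=P+o(v)$ and $\rho=J+P+o(v)$. Together with \eqref{eq:point}, this shows that \eqref{eq:regime} cannot fail at $t_*$.

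We now use $n\ll v\sqrt\delta$ to describe the motion. Where $X\ge X_+$ we have $q\ge\delta$. There, by \eqref{eq:newton} and \eqref{eq:cons}, $P$ does not vanish, $\dot X$ has the sign of $P$, and
\[|\dot X|\ge\tfrac12v\sqrt{q(X)}.\]
Where $X\in[X_-,X_+]$ we have
\[|P|\le2v\sqrt\delta,\qquad\dot P=\tfrac12v^2q'(X)+O(vn)\ge c_0v^2\sqrt\delta.\]
Thus, for as long as $t<t_*$, the position $X$ first decreases to $X_+$, then spends a time at most $C/v$ in $[X_-,X_+]$, and then leaves through $X_+$ with $P>0$ and increases.

By \Cref{lem:W}, the total time spent in $\{X\le X_++K\}$ is at most $Cv^{-1}\log(1/v)$, and $|\dot X|\ge v/4$ elsewhere. Hence $t_*\le C\Lambda/v$, and \eqref{eq:int} gives
\[\int_{2\tau}^{t_*}n\,dt\le Cv^{1-\eps}\log(1/v)+C\Lambda^{-7/2}v^{-1}\ll v^{1-3\eps/2}.\]
The only condition that can fail at $t_*$ is therefore the first one in \eqref{eq:boot}. So $X(t_*)=\Lambda/2$ and $P(t_*)>0$.

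Where $X\ge\sqrt\Lambda$ we have $|\dot X|=(1+o(1))v$, and the time spent in $\{X\le\sqrt\Lambda\}$ is $O(\sqrt\Lambda/v)$. With Step 1, this gives $t_*=(1+o(1))\Lambda/v$. We set $\hat t=t_0+A^{-4/3}t_*$, which has the stated value. Throughout $[0,t_*]$ we have $Y=\phi(\xi)+O(v)$, so that $\|y\|=A^{5/6}\|Y\|=(\sqrt L+o(1))A$.

\emph{Step 3: change of scale.} At time $t_*$ we have $G\le C\Lambda^{-9/2}$, and so $E^{1/2}+n\le C\Lambda^{-4}\ll v^2$. By \eqref{eq:red1} and \eqref{eq:cons},
\[|c|=v_*+o(v\delta),\qquad\rho=1+2v+o(v).\]
Let $\hat A=\rho A$, and mark with a hat the quantities associated with $\hat A$. By the scaling formula of \Cref{lem:family}, the rescaling of $y(\hat t,\cdot)$ with amplitude $\hat A$ is
\[\frac c\rho+\Phi_{1,\hat\mu}\big(x-\hat\Lambda/2\big)+z,\qquad\text{where}\quad\|z\|_{L^\infty}+\|\langle x-\hat\Lambda/2\rangle^{3/2}z'\|\le C\Lambda^{-4}.\]
The implicit function theorem restores the orthogonality conditions by changing the three parameters by $O(\Lambda^{-4})$. The new remainder satisfies $\hat E\le C\Lambda^{-8}\ll\hat v^4$. Finally, $\hat v=v+O(v^2)$ and $|v_*-v|\le2v\delta$, so $||\hat c|-\hat v|\le(2+o(1))\hat v\hat\delta$. Thus $y(\hat t,\cdot)$ is $\hat A$-admissible.
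\end{proof}

\begin{proof}[Proof of \Cref{th:main}]
Take $A_0$ large, and let $\mathcal O$ be the set of $A_0$-admissible functions. Starting from $y_0\in\mathcal O$ at $T_0=0$, we apply \Cref{prop:cycle} repeatedly. This gives times $T_j$, amplitudes with $A_{j+1}\ge A_j+A_j^{1-\sigma}$, and inputs $u_j\in C_c^\infty(T_j,T_{j+1})$. In particular $A_j\to\infty$. Since $\sigma-1=-\sigma-1/k$,
\[T_{j+1}-T_j=\Big(\frac{kL}2+o(1)\Big)\big(A_j^{-1/k}-A_{j+1}^{-1/k}\big).\]
Hence $T=\lim T_j$ is finite and $T-T_j=(kL/2+o(1))A_j^{-1/k}$. As $A_{j+1}/A_j\to1$, the estimate of $\|y\|$ in \Cref{prop:cycle} yields \eqref{eq:rate}.

Let $u=\sum_ju_j$. The supports are disjoint and $\|u_j\|_{C^\alpha}\to0$. So $u$ is smooth on $[0,T)$, tends to $0$ at $T$, and satisfies $\|u\|_{C^\alpha([0,T])}\le3\sup_j\|u_j\|_{C^\alpha}$. This is at most $\ell$ if $A_0$ is large enough.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}
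With Neumann conditions, suitable large solutions of the KS equation are driven to blow-up by arbitrarily small H\"older perturbations of one boundary slope, whatever bounded Lipschitz internal feedback is applied. Three questions remain. The first is whether blow-up occurs for $u\equiv0$. Our input compensates for the small inelasticity of each reflection and avoids the tops of the barriers. Without it, we cannot keep the shock slow over infinitely many reflections. The second concerns the integrator $\dot u=\sat(h)$ of \cite{GLP}, which corresponds to the endpoint $\alpha=1$ that \Cref{th:main} does not reach. The third is whether adding the Cahn--Hilliard nonlinearity, which changes the structure of large shocks, suppresses the reflections.

\appendix
\section{Estimates for the Lyapunov functional}\label{sec:app}
We prove \Cref{lem:V}. Differentiating \eqref{eq:w} gives
\begin{equation}\label{eq:p}
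D_tp=\mathcal Mp+g+\mathcal R+F',
\end{equation}
where $g=-\dot\rho\,\Theta'+(\dot X-c-w|_{\xi=0})\phi''\in\mathcal K$ and
\[\mathcal R=-\dot\rho\,(\partial_\rho\Phi-\Theta)'+(\dot X-c)(\Phi-\phi)''-\mu p''-(hw)''.\]
The computations below are justified because $p\in L^2_t(H^3\cap H^1_0)\cap H^1_tH^{-1}$.
\medskip

\emph{The weights.} Let $\kappa\le1/20$ and $R\ge1$, to be fixed in this order. Put
\[m=e^{2\kappa R}\log\big(1+e^{-2\kappa R}\cosh\kappa\xi\big),\qquad\omega=m^3,\qquad\varpi=\frac{m^2\cosh\kappa\xi}{1+e^{-2\kappa R}\cosh\kappa\xi}.\]
Using $s/(1+s)\le\log(1+s)\le s$, we find
\begin{equation}\label{eq:weights}
\tfrac1{64}e^{3\kappa\min\{|\xi|,2R\}}\le\varpi\le\omega\le e^{3\kappa|\xi|},\qquad\omega'=3\kappa\tanh(\kappa\xi)\varpi,\qquad|\varpi'|\le3\kappa\varpi.
\end{equation}
In particular $|\omega''|\le12\kappa^2\varpi$. For fixed $\kappa$ and $R$, the weights $\omega$ and $\varpi$ are comparable to $\jx^3$ and $\jx^2$. Define
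\[\mathcal D=\int_0^\Lambda\varpi\big(p^2+|p''|^2\big)dx,\qquad\|p\|_*=\|e^{-\kappa|\xi|}p\|.\]
Interpolation on unit intervals gives $\int\varpi|p'|^2\le C\mathcal D$ with an absolute constant. Below, constants that may depend on $R$ are written $C_R$.

We first bound $\mathcal R$. By \eqref{eq:regime}, \eqref{eq:mod}, \eqref{eq:source} and \Cref{lem:family},
\[\|h\|_{L^\infty}+\|\jx h'\|+\|\jx(h''-\tfrac12p')\|\le Cv.\]
We write $(hw)''=(h''-\frac12p')w+2h'p+(h+\frac12w)p'$, and use $\|w\|_{L^\infty}\le CN\le Cv$ and $N+\|p\|_{L^\infty}\le C_R\mathcal D^{1/2}$. The other terms of $\mathcal R$ are controlled by \eqref{eq:mod} and $\mu\le v$. Therefore
\begin{equation}\label{eq:R}
\|\jx\mathcal R\|\le C_Rv\big(\mathcal D^{1/2}+G\big).
\end{equation}

\emph{Away from the shock.} Since $p=p''=0$ at the endpoints, $\frac12\frac d{dt}\int\omega p^2=\langle D_tp,\omega p\rangle$ and
\[\langle\mathcal Mp,\omega p\rangle=-\int(\omega p)''p''+\frac12\int\omega'\phi\,p^2-\frac32\int\omega\phi'p^2-\int\omega\phi''p\Big(\int_0^\xi p\Big).\]
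By \eqref{eq:weights} and Young's inequality, the first term is at most $-\frac12\int\varpi|p''|^2+C\kappa^2\mathcal D$, with $C$ absolute. In the second, $\frac12\omega'\phi\le-\kappa\varpi$ outside a bounded set that depends only on $\kappa$. The contribution of that set and the last two terms are bounded by a multiple of $\|p\|_*^2$ that is independent of $R$, because $\phi'$ and $\phi''$ are $O(e^{-|\xi|/2})$. We fix $\kappa$ so small that
\[\langle\mathcal Mp,\omega p\rangle\le-\tfrac\kappa2\mathcal D+C\|p\|_*^2.\]
For the remaining terms of \eqref{eq:p}, estimates \eqref{eq:mod}, \eqref{eq:R} and \eqref{eq:source} give
\[\Big|\int\omega pg\Big|\le C(\|p\|_*^2+G^2),\qquad\Big|\int\omega p\mathcal R\Big|\le C_R\Lambda v(\mathcal D+G^2),\qquad\Big|\int(\omega p)'F\Big|\le C_R\mathcal D^{1/2}G.\]
Thus, with $C_1$ independent of $R$,
\begin{equation}\label{eq:far}
\frac d{dt}\int\omega p^2+\kappa\mathcal D\le C_1\|p\|_*^2+C_R\big(\Lambda v\mathcal D+\mathcal D^{1/2}G+G^2\big).
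\end{equation}

\emph{Near the shock.} Let $\chi=\chi_0(\xi/R)$, where $\chi_0\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. For large $A$ we have $d>2R$. So $\chi p$ can be viewed as a function of $\xi\in\R$, and it satisfies the orthogonality conditions of \Cref{lem:Q}. Moreover,
\[D_t(\chi p)=\mathcal M(\chi p)+g+\mathcal S+\chi(\mathcal R+F'),\qquad\mathcal S=\chi\mathcal Mp-\mathcal M(\chi p)-(1-\chi)g.\]
The differential part of $\mathcal S$ has order three and is supported in $R\le|\xi|\le2R$. Its coefficients and their derivatives are bounded uniformly in $R$. On that set $e^{2\kappa|\xi|}\le Ce^{-\kappa R}\varpi$. The rest of $\mathcal S$ vanishes for $|\xi|\le R$ and is bounded by $C\jx e^{-|\xi|/2}(\mathcal D^{1/2}+G)$. Hence
\[\|\mathcal S\|_{H^{-2}_\kappa}\le Ce^{-\kappa R/2}\big(\mathcal D^{1/2}+G\big).\]
By \eqref{eq:weights}, we also have $\|\chi p\|_{L^2_\kappa}^2\le C\mathcal D$ and $\|p\|_*^2\le\|\chi p\|^2_{L^2_\kappa}+Ce^{-2\kappa R}\mathcal D$. \Cref{lem:Q}, \eqref{eq:R} and \eqref{eq:source} then yield
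\begin{equation}\label{eq:near}
\frac d{dt}Q(\chi p,\chi p)+\|p\|_*^2\le Ce^{-\kappa R/2}\mathcal D+C_R\big(v\mathcal D+\mathcal D^{1/2}G\big).
\end{equation}

\emph{Conclusion.} Let $\mathcal V=\int\omega p^2+C_1Q(\chi p,\chi p)$, and add $C_1$ times \eqref{eq:near} to \eqref{eq:far}. We first fix $R$ so large that $C_1Ce^{-\kappa R/2}\le\kappa/4$. We then take $A$ large, so that $\Lambda v$ is small. Young's inequality gives $\dot{\mathcal V}+\frac\kappa2\mathcal D\le CG^2$. Since $\mathcal V$ is comparable to $E$ and $\mathcal D\ge c_0N^2\ge c_0E/\Lambda$, this proves \eqref{eq:V}. \qed

\end{document}
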